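# Normalized Conformal Prediction Is Inadmissible: Uniform Gains and Oracle Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized split conformal prediction divides residuals by a scale function before calibration. We show that it is inadmissible for expected length in the location–scale model for which it is designed, whenever the scale varies across inputs. A deterministic formula in three order statistics keeps its distribution-free coverage and is strictly shorter for every continuous error law and calibration size at which the expected length is finite. We then determine the largest relative saving that can be guaranteed over all error laws. With $m$ calibration points, miscoverage $\alpha$, and a nonconstant scale bounded away from zero and infinity, it is of exact order $\sqrt{\alpha/m}$. A single interval rule attains this order at every $m$. Under mild conditions, the same rule converges to the length of the shortest marginally valid band. Thus interval placement and scale response can be learned with no finite-sample penalty in this model. With a constant scale, or without the model, this is impossible.

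## 1 Introduction

Prediction errors are often larger at some inputs than at others. The standard conformal remedy is to calibrate residuals divided by a scale function, which makes width proportional to scale (Papadopoulos et al., 2002; Lei et al., 2018). If the response follows a location–scale model with these functions, the resulting interval has the same coverage at every input.

However, equal coverage is not the shortest way to meet a marginal target. Anonymous (2026, Theorem 3) proves that replacing the scale $\sigma$ by $\sigma^\gamma$, with $\gamma$ slightly below one, reduces expected length even after finite calibration. The permissible step depends on the unknown distribution, and every fixed $\gamma<1$ loses for some distribution (Section 4.2). Choosing $\gamma$ from data adds a selection error that can exceed the gain. The power family also need not contain the best band.

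Our main question is whether one procedure can beat normalization for all error laws at once, as the James–Stein estimator beats the sample mean for all mean vectors. We also ask how large such a gain can be, and whether it is compatible with optimal length in large samples. Our contributions are:

- **Inadmissibility.** A closed-form deterministic interval strictly improves on normalization. It also does so for a class of misspecified scales (Theorem 2).
- **The size of the uniform gain.** The best relative saving that holds for all error laws has the same order as the standard deviation of calibration-conditional coverage (Theorems 3 and 4). No density or shape condition is imposed.
- **Oracle length without a penalty.** One rule has this uniform gain and converges to the optimum over all interval-valued bands, including asymmetric ones (Theorem 3).

## 2 Related Work

**Optimizing marginal length.** Short marginal bands follow level sets of the conditional density (Kiyani et al., 2024). At a given distribution or prior, a density score is optimal in finite samples (Hoff, 2023; Tibshirani et al., 2026). Anonymous (2026) gives the local comparison described above, which is our starting point. In each case the improving score depends on the distribution or prior. Our rules do not.

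**Selecting conformal scores.** Yang & Kuchibhotla (2024) select a score on held-out data, Liang et al. (2026) avoid the extra split, and Wang (2026) studies the choice of tail allocation. Their efficiency guarantees are asymptotic or contain a positive remainder. They do not give domination of a baseline calibrated on the whole sample.

**Admissibility.** Domination of a standard procedure is the theme of James & Stein (1961). Cox (1958) and Brown (1990) show that conditioning on an ancillary variable can conflict with unconditional optimality. Blumenthal (1974) proves admissibility of the best invariant prediction interval in a location family with known shape. Vovk (2025) improves inductive conformal p-values by requiring validity only for i.i.d. data. We retain validity under exchangeability.

**Randomization.** Occasionally returning an empty set preserves marginal coverage if the other sets are enlarged (Barber et al., 2021). Min et al. (2026) show that this can shorten intervals for some laws, and warn about its instability. Our grid rule uses this device as one component. It also rounds to a randomly shifted geometric grid, as in auction design (Goldberg & Hartline, 2003). The swap rule uses neither device.

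## 3 Problem Setting and Interval Construction

### 3.1 Prediction target and model

Let $N=m+1$. The pairs $(X_i,Y_i)$, $i\le m$, form the calibration sample, and $(X_N,Y_N)$ is the test pair. A center $\mu$ and a positive scale $\sigma$ are fixed. If they were fitted, we condition on the fitting sample. Put

$$S_i=\sigma(X_i),\qquad \varepsilon_i=\frac{Y_i-\mu(X_i)}{S_i},\qquad T_i=|\varepsilon_i|.$$

We drop the index for a generic observation. The ordered calibration scores are $T_{(1)}\le\dots\le T_{(m)}$, and $T_{(m+1)}=\infty$.

Fix $p=1-\alpha\in(1/2,1)$ and assume $k=\lceil Np\rceil\le m$. Then $k\ge2$ and $(k-1)/N\ge1/3$. Define

$$p_m=\frac kN,\qquad \tau=\sqrt{\frac{p_m(1-p_m)}{N+1}},\qquad C_0=\big[\mu(X_N)\pm S_NT_{(k)}\big].$$

Here $C_0$ is the normalized interval.

A *rule* maps the calibration sample, $X_N$, and independent randomness to a set $C$. It is *valid* if $\mathbb P(Y_N\in C)\ge p_m$ for every exchangeable law of the $N$ pairs. We require $p_m$ rather than $p$, so no gain comes from rounding the rank. Write $W(C)=\mathbb E|C|$ for expected length and $W_0=W(C_0)$.

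Length comparisons mainly use the following model.

**(LS)** The pairs are i.i.d., $\varepsilon$ is atomless and independent of $X$, $\mathbb ES<\infty$, and $\mathbb ET_{(k)}<\infty$.

Under (LS), $W_0=2\,\mathbb ES\,\mathbb ET_{(k)}$. The coverage of $C_0$ given the calibration sample is $\mathrm{Beta}(k,N-k)$, with mean $p_m$ and standard deviation $\tau$. We measure scale variation by the Gini coefficient

$$G=\frac{\mathbb E|S_1-S_2|}{2\,\mathbb ES}.$$

Finally, $W^*(u)$ is the infimum of expected length over interval-valued bands with marginal coverage at least $u$ under the true law. These bands may use that law and independent randomization. The empty set counts as an interval.

### 3.2 The swap rule: exchanging two adjacent ranks

Order the calibration points by score, breaking ties by scale. Let $S_{[k]}$ be the scale of the $k$th point, and let $\Delta=T_{(k)}-T_{(k-1)}$. For $\eta\in(0,1)$, set

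$$r_\eta=\min\Big\{T_{(k+1)},\ T_{(k-1)}+\Delta\,\big(S_{[k]}/S_N\big)^{\eta}\Big\},\qquad C_\eta=\big[\mu(X_N)\pm S_Nr_\eta\big].\tag{1}$$

The default is $\eta=1/2$. The multiplier falls when the test input is noisier than the point that sets the usual threshold, and rises when it is less noisy.

### 3.3 The grid rule: reordering many ranks

The swap moves one rank. A larger gain requires moving more of them. Attach independent uniform marks to all $N$ observations, and let $R_i$ be the rank of $S_i$, with ties broken by the marks. Write $S_{(1)}\le\dots\le S_{(N)}$ for the sorted scales, and put

$$\bar S=\frac1N\sum_iS_i,\qquad g=\frac{\sum_{i,j}|S_i-S_j|}{2N^2\bar S},\qquad \pi=\frac g4,\qquad h=\frac{g^2\tau}{50}.$$

Draw $\omega$ uniformly from $[0,1]$. Independently, choose the *global* mode with probability $\pi$ and the *local* mode otherwise. For a trial response $Y_N=y$, proceed as follows.

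1. Round all $N$ scores up to the grid $\{e^{h(j+\omega)}:j\in\mathbb Z\}\cup\{0\}$. If $h=0$, do not round. Scores with the same rounded value form a *cell*.
2. Let $\mathcal E$ contain the points whose rounded score is at most the $k$th smallest rounded score.
3. Delete the $|\mathcal E|-k$ points with the highest scale ranks. Take them from the highest cell of $\mathcal E$ in the local mode, and from all of $\mathcal E$ in the global mode.

Exactly $k$ indices remain. Call this set $K(y)$, and define

$$C_{\rm grid}=\{y:N\in K(y)\}.$$

This is an interval centered at $\mu(X_N)$, possibly empty. Appendix A.1 gives its explicit form.

### 3.4 The adaptive rule: learning the band

The final rule proposes a band from half of the calibration sample and checks it on the other half. Its fallback is the grid rule on the whole sample.

Let $N_0\ge100$ be the absolute constant defined in Appendix A.4. If $N<N_0$ or $g<1/N$, set $C_{\rm ad}=C_{\rm grid}$. Otherwise put

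$$n=\lceil m/2\rceil,\qquad n'=m-n,\qquad \zeta=N^{-1/4},\qquad \mathcal B=\{n+1,\dots,N\}.$$

From the first $n$ observations, compute:

- the empirical law $\widehat P$ of the errors;
- the empirical $(p_m-\zeta)$-quantile $\underline q$ of the scores;
- the largest fraction $\widehat d$ of the scores lying in one cell;
- a cap $t_{\max}$, equal to $N$ times the $(k-n')$th smallest score.

**Propose.** Choose closed, possibly empty intervals $I_1,\dots,I_N\subset[-t_{\max},t_{\max}]$ to minimize

$$\widehat L=\frac1N\sum_rS_{(r)}|I_r|\quad\text{subject to}\quad\frac1N\sum_r\widehat P(I_r)\ge p_m+5\zeta.\tag{2}$$

Endpoints can be taken among $\varepsilon_1,\dots,\varepsilon_n$, so this is a finite problem. Use a fixed tie rule, and set $\widehat L=\infty$ if it is infeasible. The proposal is *active* if

$$\widehat L\le\underline L:=2\bar S\,\underline q\,(1-h-\widehat d-2\zeta).$$

If it is not active, set $C_{\rm ad}=C_{\rm grid}$.

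**Check.** If it is active, let $C_{\rm prop}=\mu(X_N)+S_NI_{R_N}$. Set $C_{\rm ad}=C_{\rm prop}$ when

$$\#\{n<i\le m:\varepsilon_i\in I_{R_i}\}\ \ge\ \max_y|K(y)\cap\mathcal B|.\tag{3}$$

If (3) fails, let $C_{\rm ad}$ be the convex hull of $C_{\rm prop}\cup C_{\rm grid}$.

The set $K(y)$ depends on $y$ only through the position of its rounded score among the other $m$. The maximum in (3) therefore involves at most $2m+1$ sets.

## 4 Coverage and Efficiency Analysis

We establish coverage first, then compare lengths, and finally show what cannot be improved. All proofs are in Appendix A.

### 4.1 Distribution-free coverage

**Theorem 1 (Coverage).** *The rules $C_\eta$, $C_{\rm grid}$, and $C_{\rm ad}$ are valid and return intervals. The coverage of $C_{\rm grid}$ is exactly $p_m$. So is that of $C_\eta$ when the pairs are i.i.d. and $Y$ is atomless given $X$.*

Neither $\mu$ nor $\sigma$ needs to be correct for this result.

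### 4.2 Domination with exact and fitted scales

**Theorem 2 (Inadmissibility).** *Suppose the pairs are i.i.d., $T$ is atomless, $S$ is nonconstant, and $W_0<\infty$. Put $\psi(t)=\mathbb E(S^\eta\mid T=t)$. Then*

$$W_0-W(C_\eta)\ge2\,\mathbb E\Big[\Delta\big\{\mathbb ES-\psi(T_{(k)})\,\mathbb ES^{1-\eta}\big\}\Big].\tag{4}$$

*In particular:*

*(a) Under (LS), $W_0-W(C_{1/2})\ge2\operatorname{Var}(\sqrt S)\,\mathbb E\Delta>0$. Coverage given $X_N$ is within $1/N$ of $p_m$.*

*(b) Suppose instead that $Y=\mu(X)+\sigma(X)^\beta\xi$, where $\eta<\beta\le1$, $\xi$ is independent of $X$, and $|\xi|$ has a nonincreasing density. Then $W(C_\eta)<W_0$.*

Part (b) covers a fitted scale that exaggerates the true variation. As $\eta\downarrow0$, the first-order condition for the braces in (4) to be positive is $\mathbb E(\log S\mid T=t)<\mathbb E(S\log S)/\mathbb ES$. At the population threshold, this is the local criterion of Anonymous (2026, Theorem 2).

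For an example of part (a), take Laplace errors, equally likely scales 1 and 4, $m=19$, and $p=.9$. Then $\mathbb E\Delta=1/2$ and $\mathbb ET_{(k)}=\sum_{j=2}^{19}1/j$, so the saving is at least 1.9%.

**Why a fixed exponent cannot do this.** Fix $\gamma<1$ and $m$. Let $S=1/2$ with probability $\delta$ and $S=1$ otherwise. Let $T$ be independently uniform on $[1,1+\delta^2]$. The $k$th smallest value of $T_iS_i^{1-\gamma}$ is at least one except with probability $O(\delta^2)$. The interval with exponent $\gamma$ is therefore longer than $C_0$ by at least $2\delta(2^{-\gamma}-2^{-1})-O(\delta^2)$ on average. This is positive for small $\delta$.

### 4.3 A uniform gain together with oracle length

**Theorem 3 (Main result).** *Assume (LS).*

*(a) For every $m$ with $k\le m$, and for both $C=C_{\rm grid}$ and $C=C_{\rm ad}$,*

$$W(C)\le\Big(1-\frac{G^3\tau}{2000}\Big)W_0.\tag{5}$$

*(b) Suppose also that $S$ is nonconstant, $T$ has a unique $p$-quantile, and $\mathbb ET^a<\infty$ for some $a>0$. Then $W(C_{\rm ad})\to W^*(p)$ as $m\to\infty$.*

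**Why the gain is uniform.** The local mode gives the top of the threshold cell to small scales and the bottom to large scales. If the calibration level were uniform within the cell, this would save a fraction of about $gh/2$. A loss arises only when that level tends to lie near the top. This can matter only if the cell carries substantial probability. Such a cell contains surplus points, and the global mode converts that surplus into saved length. The two modes thus protect each other, and an integration by parts bounds the remaining loss by $O\{h^2/(g\tau)\}$.

**Why selection carries no penalty.** The grid rule saves a fraction of $W_0$ that is only polynomially small in $m$. An incorrect proposal has smaller probability than any power of $1/m$, even conditional on the unordered calibration errors. The cap $t_{\max}$ limits its cost to a polynomial multiple of $T_{(k)}$. The uniform saving therefore pays for all selection mistakes.

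### 4.4 Limits of improvement

**Theorem 4 (Sharpness and necessity).** *Fix the law of $X$, and suppose $0<s_-\le S\le s_+<\infty$. Put $\kappa=s_+/s_-$.*

*(a) For every $m$ with $k\le m$, there is a symmetric unimodal error law satisfying (LS) under which every valid rule has $W(C)\ge\{1-(\kappa-1)\tau\}W_0$.*

*(b) There is a law $P_0$ with this input marginal and the following property. If a valid rule has $W(C)\le W_0$ under $P_0$, then $W(C)=W_0$ under every i.i.d. law with this input marginal and conditional Lebesgue densities. If $s_-=s_+$, then $P_0$ satisfies (LS).*

Part (a) and (5) determine the order of the minimax saving:

$$\frac{G^3}{2000}\,\tau\ \le\ \sup_{C\text{ valid}}\ \inf_{\text{error laws in (LS)}}\Big\{1-\frac{W(C)}{W_0}\Big\}\ \le\ (\kappa-1)\,\tau .$$

The constants do not depend on $m$ or $p$, and $\tau$ is of order $\sqrt{\alpha/m}$. The upper bound also applies to disconnected sets. Part (b) shows that domination needs both a varying scale and some restriction on the joint law.

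## 5 Discussion

Under a marginal coverage target, normalization is dominated in its own model as soon as the scale varies. That variation also pays for learning interval placement. With a constant scale, any gain for a skewed density must be paid for under Laplace errors. With a varying scale, the adaptive rule reaches the best asymmetric band and is never longer on average.

The results have limits. Theorem 3 takes the center and scale as correct, as does the finite-calibration theorem of Anonymous (2026). Only Theorem 2 treats misspecification. We do not claim that the power of $G$ is sharp. The constant in (5) is small and $N_0$ is large, so the grid and adaptive rules establish what is attainable rather than serve as tuned methods. They can also return empty intervals and give low coverage to noisy inputs. When coverage at each input matters, the swap rule is the appropriate one of the three.

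## A Proofs

We use Chebyshev's association inequality: increasing and decreasing functions of one variable have nonpositive covariance. We also use three published facts.

- **(F1)** A log-concave density on $\mathbb R$ with standard deviation $\tau$ is at most $1/\tau$ (Lovász & Vempala, 2007, Lemma 5.5).
- **(F2)** The mean of $n$ draws without replacement from values in $[0,1]$ exceeds its expectation by $\zeta$ with probability at most $e^{-2n\zeta^2}$. The same holds for the lower tail (Hoeffding, 1963).
- **(F3)** If a function of a uniform permutation of $N$ items changes by at most 2 under a transposition, it falls $t$ below its mean with probability at most $e^{-t^2/(8N)}$. This is Azuma's inequality for the permutation martingale (Maurey, 1979).

### A.1 Proof of Theorem 1

We fix all observations and count how many are covered when each serves in turn as the test point. Exchangeability converts this count into a probability.

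**Swap rule.** Sort the $N$ pairs of score and scale as $(t_1,s_1),\dots,(t_N,s_N)$. If point $i\le k-1$ is the test point, then $r_\eta\ge T_{(k-1)}=t_k\ge t_i$, so it is covered. By (1), point $k$ is covered exactly when

$$(t_k-t_{k-1})s_k^\eta\le(t_{k+1}-t_{k-1})s_{k+1}^\eta.\tag{6}$$

Point $k+1$ is covered exactly when the reverse weak inequality holds. Thus at least $k$ points are covered.

In the atomless i.i.d. case, the scores are almost surely distinct and the two sides of (6) differ. A point $i\ge k+2$ has $r_\eta\le t_{k+1}<t_i$. Exactly $k$ points are then covered.

**Grid rule.** The set $K$ has $k$ elements and treats the marked observations symmetrically. Hence $\mathbb P(i\in K(Y_N))=k/N$ for every $i$.

To find the shape of $C_{\rm grid}$, let $c$ be the rounded value of $T_{(k)}$. A test score rounding above $c$ is never retained. If $c=0$, the set has at most one point. If $h=0$, it equals $C_0$ up to its endpoints. Otherwise there are three cases. Radii are stated in units of $S_N$.

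1. *Local mode.* Here $K(y)$ consists of the first $k$ points when ordered by rounded score and then by scale rank. The radius is $c$ if the test point has a lower scale rank than the $k$th calibration point in this order. Otherwise it is $ce^{-h}$.
2. *Global mode, with $T_{(k-1)}$ in a lower cell than $T_{(k)}$.* A test score rounding below $c$ gives $|\mathcal E|=k$ and is retained. The radius is $c$ or $ce^{-h}$.
3. *Global mode, with $T_{(k-1)}$ and $T_{(k)}$ in the same cell.* Every test score rounding to at most $c$ gives the same $\mathcal E$. The set has radius $c$ or is empty.

In all cases it is an interval.

**Adaptive rule.** The intervals $I_r$ and the decision to be active are unchanged when the marked observations in $\mathcal B$ are permuted. Let $K=K(Y_N)$, and let each $i\in\mathcal B$ serve as the test point. If no proposal is active, the covered points are $K\cap\mathcal B$.

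Otherwise put $A=\{i\in\mathcal B:\varepsilon_i\in I_{R_i}\}$. The output always contains the proposal, so all of $A$ is covered. If $|A|<|K\cap\mathcal B|$, then (3) fails for every choice of test point, so all of $K\cap\mathcal B$ is covered. At least $|K\cap\mathcal B|$ points are therefore covered in every case. Coverage is at least $\mathbb E|K\cap\mathcal B|/|\mathcal B|=k/N$. ∎

### A.2 Proof of Theorem 2

Dropping the minimum in (1) gives

$$S_Nr_\eta\le S_NT_{(k-1)}+\Delta S_{[k]}^\eta S_N^{1-\eta}.$$

The test scale is independent of the calibration sample, and $\mathbb E(S_{[k]}^\eta\mid T_1,\dots,T_m)=\psi(T_{(k)})$. Taking expectations proves (4). Also, $\Delta>0$ almost surely.

Under (LS), $\psi=\mathbb ES^\eta$. For $\eta=1/2$, the braces in (4) equal $\operatorname{Var}(\sqrt S)$. The coverage statement follows from $T_{(k-1)}\le r_\eta\le T_{(k+1)}$ and the independence of the scores from $X_N$.

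For (b), let $f$ be the density of $|\xi|$ and put $v=1-\beta\in[0,1-\eta)$. Given $S$, the score has density $S^vf(tS^v)$. Hence

$$\psi(t)=\frac{\mathbb E\{S^{\eta+v}f(tS^v)\}}{\mathbb E\{S^vf(tS^v)\}}\le\frac{\mathbb ES^{\eta+v}}{\mathbb ES^v}<\frac{\mathbb ES}{\mathbb ES^{1-\eta}}.$$

The first inequality is association under the law weighted by $S^v$. The second holds because $v\mapsto\log\mathbb ES^v$ is strictly convex and $v<1-\eta$. The right side of (4) is therefore positive. ∎

### A.3 Proof of Theorem 3(a) for the grid rule

We first average over the assignment of scales, then over the errors within one cell, and finally over the grid offset.

Let $\mathcal S$ denote the sorted scales. Under (LS), $(R_i)$ is a uniform permutation independent of $\mathcal S$ and of the errors, and $S_i=S_{(R_i)}$. In Steps 1–3, condition on $\mathcal S$ and $\omega$, and assume $g>0$.

Put $\theta=1-e^{-h}$. Let $\Lambda$ be the Lorenz curve of the scales, that is, the piecewise linear function with

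$$\Lambda(r/N)=\frac{1}{N\bar S}\sum_{i\le r}S_{(i)},\qquad r=0,\dots,N.$$

It is convex, increases from 0 to 1, and satisfies

$$\int_0^1\Lambda=\frac{\sum_{i,j}\min(S_i,S_j)}{2N^2\bar S}=\frac{1-g}2.$$

**Step 1: averaging over the scales.** Consider the $k$th calibration point in the order used by the local mode. Let $\rho$ be its scale rank among the $m$ calibration points. The local radius is $c$ exactly when $R_N\le\rho$. The rank $R_N$ is uniform and independent of the errors and of the relative order of the calibration scales. Given the errors, the mean length in the local mode is thus

$$2\bar Sc\,(1-\theta+\theta\ell),\qquad \ell=\mathbb E\{\Lambda(\rho/N)\mid\varepsilon_1,\dots,\varepsilon_m\}.$$

Let $D$ be the number of indices $i\in\{k,\dots,m\}$ for which $T_{(i)}$ lies in the cell of $T_{(k-1)}$. In case 2 of Appendix A.1, $D=0$. In case 3, $|\mathcal E|=k+D$, and the scales in $\mathcal E$ are exchangeable. The $D$ largest carry at least a fraction $D/N$ of their sum. In both cases, the mean length in the global mode is at most $2\bar Sc(1-D/N)$.

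Given the errors, the mean length of $C_{\rm grid}$ is consequently at most

$$L=2\bar Sc\,\big[(1-\pi)(1-\theta+\theta\ell)+\pi(1-D/N)\big].\tag{7}$$

This is a symmetric function of the calibration errors. When $g=0$, we set $L=2\bar ST_{(k)}$.

**Step 2: two calculations within a cell.** Let $F$ and $Q$ be the distribution and quantile functions of $T$, and put $U_i=F(T_i)$. Then $U_{(k)}$ has the $\mathrm{Beta}(k,N-k)$ density $b$. Each cell of positive probability corresponds under $F$ to an interval $J=(u_-,u_+]$. Write $z(u)=(u-u_-)/(u_+-u_-)$. We claim that

$$\mathbb E\big[\ell\,\mathbf 1\{U_{(k)}\in J\}\big]\le\int_Jb(u)\Lambda\{z(u)\}\,du,\tag{8}$$

$$\mathbb E\big[D\,\mathbf 1\{U_{(k)}\in J\}\big]=(k-1)\int_Jb(u)\frac{u_+-u}{u}\,du.\tag{9}$$

For (8), generate the relative order of the calibration scales from independent uniforms $V_1,\dots,V_m$, as in Bell & Doksum (1965). Replace each $U_i$ by the point $\widetilde U_i$ at relative position $V_i$ in the interval of its own cell. The $\widetilde U_i$ are i.i.d. uniform, and their order is the order of the local mode. Thus $\widetilde U_{(k)}$ has density $b$ and lies in the same interval as $U_{(k)}$. On $\{U_{(k)}\in J\}$, we have $z(\widetilde U_{(k)})=V_{(\rho)}$.

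The order statistics of the $V_i$ are independent of $\rho$ and the errors, and $\mathbb EV_{(r)}=r/N$. Jensen's inequality gives

$$\Lambda(\rho/N)\le\mathbb E\{\Lambda(V_{(\rho)})\mid\rho,\varepsilon_1,\dots,\varepsilon_m\},$$

which proves (8).

For (9), note that $D\mathbf 1\{U_{(k)}\in J\}=D\mathbf 1\{U_{(k-1)}\in J\}$. Given $U_{(k-1)}=u\in J$, the $N-k$ larger points are i.i.d. uniform on $(u,1)$. So $D$ has mean $(N-k)(u_+-u)/(1-u)$. The density of $U_{(k-1)}$ is

$$b(u)\,\frac{(k-1)(1-u)}{(N-k)u}.$$

Multiplying and integrating proves (9).

**Step 3: the two modes compensate each other.** On $\{U_{(k)}\in J\}$, the value $c$ is a constant $c_J$. Substitute (8) and (9) into (7), using $(k-1)/N\ge1/3$ and $u\le1$. This gives

$$\mathbb E\big[L\,\mathbf 1\{U_{(k)}\in J\}\big]\le2\bar Sc_J\int_Jb(u)\Big\{1-\frac{(1-\pi)(1+g)\theta}{2}+\delta(u)\Big\}du,\tag{10}$$

where

$$\delta(u)=(1-\pi)\theta\Big[\Lambda\{z(u)\}-\frac{1-g}2\Big]-\frac\pi3(u_+-u).$$

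The function $\delta$ is continuous and increasing, with $\int_J\delta<0$ and $\delta(u_+)>0$. Hence $H(u)=\int_u^{u_+}\delta$ is concave and vanishes at some $u_*\in(u_-,u_+)$. It follows that $H\ge0$ on $[u_*,u_+]$ and $\delta\le0$ on $[u_-,u_*]$.

Since $\delta(u)\le\theta-\pi(u_+-u)/3$, we also have $H\le3\theta^2/(2\pi)$. Integration by parts now yields

$$\int_Jb\,\delta\ \le\ \int_{u_*}^{u_+}b\,\delta\ =\ \int_{u_*}^{u_+}b'H\ \le\ \frac{3\theta^2}{2\pi}\int_J(b')_+.\tag{11}$$

To sum over cells, let $c(u)$ be the rounded value of $Q(u)$. It is nondecreasing, while $(b'/b)_+$ is nonincreasing because $b$ is log-concave. Moreover, $\int(b')_+=\max b\le1/\tau$ by (F1). Association under the density $b$ gives

$$\int_0^1c(u)\,\{b'(u)\}_+\,du\le\frac1\tau\int_0^1c(u)b(u)\,du.$$

Finally, $\pi=g/4$ gives $(1-\pi)(1+g)\ge1+g/2$. Summing (10) and using (11), we obtain

$$\mathbb E(L\mid\mathcal S,\omega)\le2\bar S\,\mathbb E(c\mid\mathcal S,\omega)\Big\{1-\Big(1+\frac g2\Big)\frac\theta2+\frac{6\theta^2}{g\tau}\Big\}.$$

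**Step 4: averaging over the offset.** Given $\mathcal S$ and the errors, $\log(c/T_{(k)})$ is uniform on $[0,h)$. Therefore

$$\mathbb E(c\mid\mathcal S)=\frac{e^h-1}{h}\,\mathbb ET_{(k)}\le e^{h/2+h^2/24}\,\mathbb ET_{(k)}.$$

Use $1+x\le e^x$, $h-h^2/2\le\theta\le h$, and $g\tau\le1/4$. The ratio of $\mathbb E(L\mid\mathcal S)$ to $2\bar S\,\mathbb ET_{(k)}$ is then at most

$$\exp\Big(-\frac{gh}4+\frac{5h^2}{12}+\frac{6h^2}{g\tau}\Big)\le\exp\Big(-\frac{gh}4+\frac{25h^2}{4g\tau}\Big)=\exp\Big(-\frac{g^3\tau}{400}\Big).$$

Consequently, including when $g=0$,

$$\mathbb E(L\mid\mathcal S)\le2\bar S\,\mathbb ET_{(k)}\,\big(1-g^3\tau/401\big).\tag{12}$$

We have $\mathbb E(\bar Sg)=(m/N)\,G\,\mathbb ES$ and $m/N\ge2/3$. Jensen's inequality under the law weighted by $\bar S$ gives

$$\mathbb E(\bar Sg^3)\ge\tfrac8{27}\,G^3\,\mathbb ES.\tag{13}$$

Equations (12) and (13) prove (5) for $C_{\rm grid}$. ∎

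### A.4 Proof of Theorem 3(a) for the adaptive rule

Let $\mathcal F$ be generated by $\mathcal S$, $\omega$, and the unordered calibration errors. Let $\mathcal F'$ also record the order of these errors. Then $L$ and $T_{(k)}$ are $\mathcal F$-measurable. The event $\mathcal A$ that a proposal is active is $\mathcal F'$-measurable. We bound three failure probabilities conditionally on $\mathcal F$.

*Accuracy of the halves.* Let $E_1$ be the event that, on every interval, the empirical error law of each half is within $\zeta$ of that of the whole sample. Intervals select at most $N^2$ subsets of the errors. By (F2), $E_1$ fails with probability at most $4N^2e^{-2n'\zeta^2}$.

*The left side of (3).* Condition on $\mathcal F'$, on the event $\mathcal A\cap E_1$. This count is a function of the uniform permutation $(R_i)$, and a transposition changes it by at most 2. By (2), its mean is at least $n'(p_m+3\zeta)$. By (F3), it is below $n'(p_m+2\zeta)$ with probability at most $e^{-(n'\zeta)^2/(8N)}$.

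*The right side of (3).* Condition on $\mathcal F$, the mode, $R_N$, and the unordered calibration pairs $(\varepsilon_i,R_i)$. This fixes the at most $2N$ sets of pairs that occur as $K(y)$. The second half is a uniform subset of $n'$ pairs. By (F2), except with probability $2Ne^{-2n'\zeta^2}$,

$$\max_y|K(y)\cap\mathcal B|\le1+n'(k/m+\zeta)\le n'(p_m+2\zeta).$$

The last inequality uses $n'\zeta\ge2$, which holds for $N\ge100$.

Each exponent above has order $\sqrt N$. Define $N_0\ge100$ as the least integer such that the three bounds sum to at most $N^{-8}$ for all $N\ge N_0$. For smaller $N$, the adaptive and grid rules coincide, so assume $N\ge N_0$.

*Comparing lengths.* On $E_1$, we have $\underline q\le T_{(k)}\le c$. A cell corresponds to two intervals of signed errors, so $D/N\le\widehat d+2\zeta$. Since $\theta\le h$, equation (7) gives $\underline L\le L$. On $\mathcal A\cap E_1$, it follows that

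$$\mathbb E(|C_{\rm prop}|\mid\mathcal F')=\widehat L\le\underline L\le L.$$

It remains to bound the cost of a failure. At least $k-n'$ of the $k$ smallest scores lie in the first half. Thus $t_{\max}\le NT_{(k)}$ on every sample. Also $c\le NT_{(k)}$ and $S_N\le N\bar S$. Hence $|C_{\rm ad}|\le2N^2\bar ST_{(k)}$ always.

Put $L'=L\mathbf 1_{\mathcal A^c}+\widehat L\mathbf 1_{\mathcal A\cap E_1}$, so that $L'\le L$. The preceding bounds give

$$W(C_{\rm ad})\le\mathbb EL'+2N^{-6}\,\mathbb E\big[\bar S\,\mathbf 1\{g\ge1/N\}\big]\,\mathbb ET_{(k)}.\tag{14}$$

Since $\tau\ge1/(2N)$, on $\{g\ge1/N\}$ we have $N^{-6}\le2N^{-2}g^3\tau\le g^3\tau/5000$. Combining this with (12) and (13),

$$W(C_{\rm ad})\le2\,\mathbb ET_{(k)}\,\mathbb E\big[\bar S(1-g^3\tau/500)\big]\le\big(1-G^3\tau/2000\big)W_0.\qquad∎$$

### A.5 Proof of Theorem 3(b)

The function $W^*$ is finite on $[0,1)$, and it is convex because bands can be mixed. It is therefore continuous at $p$. Treating the calibration sample as randomization shows that $W(C_{\rm ad})\ge W^*(p)$. We prove the matching upper limit.

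Let $q$ be the $p$-quantile of $T$. In probability, $T_{(k)}\to q$, $\underline q\to q$, $\bar S\to\mathbb ES$, and $g\to G>0$. Also $h\to0$. Since $t\mapsto F(e^t)$ is uniformly continuous, the Glivenko–Cantelli theorem gives $\widehat d\to0$ and $D/N\to0$. Thus $L$ and $\underline L$ both converge in probability to $2q\,\mathbb ES$.

Markov's inequality gives $Q(u)\le\{\mathbb ET^a/(1-u)\}^{1/a}$. Each fixed negative moment of $1-U_{(k)}\sim\mathrm{Beta}(N-k,k)$ is bounded for large $m$. Hence $T_{(k)}$ is eventually bounded in $L^2$. It is independent of the uniformly integrable averages $\bar S$. So $L\le2e\bar ST_{(k)}$ is uniformly integrable for large $m$.

Fix $u\in(p,1)$ and a band of closed intervals with coverage at least $u$ and finite expected length $w$. Apply it to $X_1,\dots,X_N$ with independent randomization, and write the results as $\mu(X_i)+S_i\widetilde I_i$.

Because $(k-n')/n\to2p-1>0$ and $T>0$ almost surely, $t_{\max}\to\infty$ in probability. By the Glivenko–Cantelli theorem and the law of large numbers,

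$$\frac1N\sum_i\widehat P\big(\widetilde I_i\cap[-t_{\max},t_{\max}]\big)$$

converges in probability to the coverage of the band, which exceeds $p$. Let $E_2$ be the event that $g\ge1/N$ and these truncated intervals are feasible in (2). Then $\mathbb P(E_2)\to1$.

On $E_2$, we have $\widehat L\le N^{-1}\sum_iS_i|\widetilde I_i|$. If the proposal is inactive on this event, then $\underline L<\widehat L$. It follows that

$$L'\le\frac1N\sum_iS_i|\widetilde I_i|+\min\{L,|L-\underline L|\}\,\mathbf 1_{E_2}+L\,\mathbf 1_{E_2^c}.$$

The first term has mean $w$. The other two tend to zero in probability and are uniformly integrable. By (14), $\limsup_mW(C_{\rm ad})\le w$. Take the infimum over bands, and then let $u\downarrow p$. ∎

### A.6 Proof of Theorem 4

**Part (a).** Let $\varepsilon$ be symmetric. Let $T$ have density 1 on $[0,p_m]$ and density $1/\kappa$ on $(p_m,\ p_m+\kappa(1-p_m)]$. Put $B(x)=[\mu(x)\pm p_m\sigma(x)]$.

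The conditional density $f(y\mid x)$ is at least $1/(2s_+)$ on $B(x)$ and at most $1/(2s_+)$ outside it. Every set $C$ therefore satisfies

$$\int\big(\mathbf 1_C-\mathbf 1_{B(x)}\big)\{1-2s_+f(y\mid x)\}\,dy\ge0.$$

The band $B$ has coverage $p_m$. Taking expectations shows that every valid rule has $W(C)\ge2p_m\mathbb ES$.

On the other hand, $\mathbb E(U_{(k)}-p_m)_+\le\tau/2$ and $p_m>1/2$ give

$$W_0=2\,\mathbb ES\,\big\{p_m+(\kappa-1)\mathbb E(U_{(k)}-p_m)_+\big\}\le2p_m\mathbb ES\,\{1+(\kappa-1)\tau\}.$$

Dividing proves (a).

**Part (b).** We apply the Neyman–Pearson argument of Hoff (2023) and Tibshirani et al. (2026) to a suitable law. Under $P_0$, given $X$, let $\varepsilon$ be standard Laplace with probability $S/s_+$ and zero otherwise. The continuous part of $Y$ given $X$ then has density $e^{-T}/(2s_+)$. If $s_-=s_+$, this law satisfies (LS).

For $N$ fixed points, let $\phi_i$ be the probability that the rule covers point $i$ when the others form the calibration sample in random order. Validity under a uniform permutation of these points gives $\sum_i\phi_i\ge k$. With $w_i=e^{T_i}\mathbf 1\{T_i>0\}$, the expected length under $P_0$ is

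$$W(C)=2s_+\,\mathbb E(w_N\phi_N)=\frac{2s_+}{N}\,\mathbb E\sum_iw_i\phi_i.$$

The sum is at least the total of the $k$ smallest weights, and $C_0$ attains this total almost surely. When all scores are positive and distinct, the minimizing $(\phi_i)$ is unique.

Since $W_0<\infty$ under $P_0$, the inequality $W(C)\le W_0$ forces $\phi_N=\mathbf 1\{Y_N\in C_0\}$ almost everywhere for $(P_X\otimes\mathrm{Lebesgue})^N$. The two rules consequently have equal expected length under every i.i.d. law with marginal $P_X$ and conditional densities. ∎
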